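# Compact Holographic Node Representations: Polylogarithmic Storage and Read Cost at Every Fixed Task Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A holographic node representation is computed once per graph and later reduced to representations of node sets of any size. The known expressivity guarantee for sets of $r$ nodes uses $\binom{n}{r-1}$ views per node, which is as large as a table of all answers. We prove that this growth is unnecessary. For every $n$-node graph and every $R$, there is a table with $O(R\log^6 n)$ bits per node from which one fixed reduction identifies any set of $r\le R$ nodes exactly up to automorphism, reading only $r^6\log^{O(1)}n$ bits. The same table is exact at all larger orders. The result holds for arbitrary permutation groups, where the table size is optimal up to logarithmic factors. We also show that every exact reduction reads $\Omega(r)$ bits, and that the theorem fails for reductions that see only the embeddings of the queried nodes. Our bounds concern bits stored and bits read, not running time.

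## 1 Introduction

Pre-training on a graph is useful when the stored node embeddings can serve tasks that are chosen later. These tasks may concern nodes, links or larger node sets, and the size of the set is the *order* of the task. Permutation-equivariant node embeddings cannot serve all orders, because non-isomorphic links may have isomorphic endpoints (Srinivasan & Ribeiro, 2020; Zhang et al., 2021).

Bevilacqua et al. (2025) address this with *holographic node representations*. An expensive expansion map breaks the symmetries of the graph and writes a table with one row per node. A light reduction map then restores the symmetries appropriate to the task. However, their guarantee of maximal expressivity at order $r$ (Theorems 4.5 and B.4 of that paper) breaks every set of $r-1$ nodes. Each row holds $\binom n{r-1}$ views, and the reduction reads $r$ such rows. *This leaves open whether a small table, a light reduction and exactness are compatible at all.*

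In this work, we show that they are compatible on every graph. The table stores a few automorphisms as pointers between rows, and the reduction follows these pointers to move the queried set into a canonical position. The difficulty is that the usual way of building the required automorphisms multiplies their description length at each of up to $\log n$ levels. We avoid this growth with a procedure that replaces a long product of stored automorphisms by a short one having the same effect on the query.

Our contributions are:

(1) A representation with polylogarithmic row length and polylogarithmic read cost at every fixed order, with no error and no assumption on the graph (Theorem 3.1);

(2) A data structure of nearly optimal size for canonical images of small sets under any permutation group (Theorem 3.2);

(3) Lower bounds showing that access to other rows, and polynomial dependence on the order, are both necessary (Propositions 2.3 and 2.4).

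**Notation.** A graph $G=(\boldsymbol A,\boldsymbol X)$ has node set $[n]$, with $n\ge2$, and its automorphisms preserve adjacency and features. Logarithms are binary, $\ell=\lceil\log n\rceil$, and $\tilde O$ hides a fixed power of $\ell$. Groups act on the right. We write $S^\Gamma$ for the orbit of a set $S$ and $\Gamma_S$ for its setwise stabilizer. A *subproduct* of $h_1,\dots,h_u$ is an element $h_1^{\epsilon_1}\cdots h_u^{\epsilon_u}$ with $\epsilon\in\{0,1\}^u$.

## 2 Task Orders and the Cost of a Reduction

A single real number can encode a whole graph, so we measure representations in bits.

**Definition 2.1** (Width and Read Cost). An *expansion* of width $b$ assigns to each graph on $[n]$ a table of $n$ rows of $b$ bits. A *reduction* is a deterministic algorithm, independent of the graph, that receives a set $S\subseteq[n]$, adaptively reads bits of the table, and returns a value $f(G,S)$. Its *read cost* at order $r$ is the largest number of bits read when $|S|=r$.

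**Definition 2.2** (Structural, Exact and Local Reductions). The output is *structural* if $f(\pi\circ G,\pi\circ S)=f(G,S)$ for every relabeling $\pi$. It is *exact at order $r$* if, for all $G$ and all $r$-sets $S,S'$,
$$f(G,S)=f(G,S')\iff S'\in S^{\mathrm{Aut}(G)}.$$
The reduction is *local* if it reads only the rows of nodes in $S$.

The parallel reduction of Bevilacqua et al. (2025) is local once its grouping of the views is appended to each row. Our first result limits all reductions of this kind.

**Proposition 2.3** (Local reductions need wide rows). *Let $q\ge2$ be even, $D\ge 2$ and $n\ge4^{qD}$. A local reduction that is exact at order $r=\binom q{q/2}$ requires width at least $(D/16)^{q/2}$.*

For fixed $q$ this is $\Omega((\log n)^{q/2})$, and $q\ge\log r$. Hence no polynomial in $r$ and $\log n$ bounds the width needed by local reductions. General reductions face a much weaker obstruction.

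**Proposition 2.4** (Read cost is at least linear in the order). *For $r\le n/2$, a reduction that is exact at order $r$ has read cost at least $r\log(3/2)$, whatever the width.*

## 3 Compact Holographic Node Representations

**Theorem 3.1** (Compact representations of every order). *For all $1\le R\le n$, there are an expansion of width $O(R\log^6n)$ and a reduction such that:*

*(1) distinct nodes receive distinct rows;*

*(2) the output is structural, and exact at every order $r\le n$;*

*(3) the read cost at every order $r\le R$ is $\tilde O(r^6)$.*

Properties (1) and (2) give the two properties required in Definition 3.1 of Bevilacqua et al. (2025). The theorem follows from a statement about arbitrary permutation groups.

**Theorem 3.2** (Canonical images from few bits). *For every $\Gamma\le\mathrm{Sym}([n])$ and $1\le R\le n$, there is a string of $O(nR\log^6n)$ bits with the following property. Given $n$, $R$ and a set $S$ of at most $R$ points, one fixed algorithm reads $\tilde O(R^6)$ bits of the string and returns a member of $S^\Gamma$ that depends only on $S^\Gamma$. For $2\le R\le n/4$, any such scheme needs $\Omega(nR)$ bits for some $\Gamma$, however many bits it reads.*

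### 3.1 Interpreting the Theorems

**The range of orders.** Width and read cost can both be polylogarithmic in $n$ if and only if the order is polylogarithmic. The same holds with $n^{o(1)}$ in place of polylogarithmic. For $r\le n/2$, both statements follow from Theorem 3.1 and Proposition 2.4.

**Comparing different graphs.** Exactness compares sets within one graph, which is the setting of pre-training and adaptation. Our output is a node set in the canonical form of $G$. Paired with that canonical form, a single value shared by all queries, it is most-expressive across graphs in the sense of Bevilacqua et al. (2025, Definition 2.2). No reduction can supply this shared value from $o(n^2)$ bits, since there are $2^{\Theta(n^2)}$ isomorphism types.

**What is not bounded.** The expansion is an existence result, and computation on the bits already read is free, as in the cell-probe model. Some such convention is needed. In the line graph of a complete graph, an $r$-set is an arbitrary graph with $r$ edges, so a polynomial-time reduction for all $r$ would put graph isomorphism in P/poly. Appendix D gives a time bound in a special case.

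## 4 Constructing the Expansion and the Reduction

Throughout, $\Gamma\le\mathrm{Sym}(\Omega)$ with $|\Omega|\le n$, queries have at most $R$ points, and $w=R\ell$. A composition factor $\mathrm{Alt}(a)$ is *large* if $a\ge20w$.

### 4.1 Shrinking Large Alternating Factors

An element of a large alternating group takes too many bits to describe. However, a query involves at most $w$ of the $a$ symbols that this group permutes. We move those symbols into a fixed window and discard the rest.

**Theorem 4.1** (Shrinking). *There are a subset $\Omega^*\subseteq\Omega$ and a group $\Gamma^*$ without large factors, induced on $\Omega^*$ by a subgroup of $\Gamma$, such that:*

*(1) two queries in $\Omega^*$ are in the same $\Gamma$-orbit if and only if they are in the same $\Gamma^*$-orbit;*

*(2) with $O(n\ell^3)$ stored bits, any query can be moved within its $\Gamma$-orbit into $\Omega^*$ by reading $\tilde O(R^3)$ bits.*

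### 4.2 Storing Automorphisms

From now on, $\Gamma$ has no large factors. For each orbit, choose a maximal chain of invariant partitions. Their blocks are the vertices of a *structure forest*, whose roots are the orbits and whose leaves are the points. We insert one-child vertices so that every leaf has depth $\ell$. The stabilizer of an inner vertex $z$ induces on its $m_z$ children a group $P_z$, which is primitive when $m_z>1$. The product of the $m_z$ along a root-to-leaf path is at most $n$.

Given a series $\Gamma=N_0\ge\dots\ge N_k=1$, a *letter of layer $i$* is a stored element of $N_i$. A *word* is a product of integer powers of letters, and its *length* is the number of powers.

**Theorem 4.2** (Stored letters). *There are a series of normal subgroups with $k=6\ell$, and a set of auxiliary letters in each layer $i<k$, with the following property. For any choice of $8w\ell$ further letters in each of these layers, called free letters, $O(nR\ell^6)$ bits suffice to support two operations.*

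*(1) Given an inner vertex $z$ and a word of length $p\ge1$, find the images of all children of $z$ by reading $\tilde O(pR)$ bits.*

*(2) Given a query $S$ and a word $g$ in layers $\ge i$, read $\tilde O(R^3)$ bits and return a word $c=\mathrm{Collect}_i(g)$ in layer $i$, of length at most $\lambda=O(w^2\ell)$, such that*
$$S^{gc^{-1}}\in S^{N_{i+1}}.\tag{1}$$
*The word $c$ neither contains nor depends on the free letters absent from $g$.*

### 4.3 Sifting with Short Words

Fix a query $S$. For a set $Y$ of leaves, let $Y_j$ be its set of ancestors at depth $j$. Define
$$K_{i,j}=(N_i)_{S_j},\qquad \mathcal O_{i,j}=\text{the orbit of }S_j\text{ under }K_{i,j-1}.$$
Then $N_i=K_{i,0}\ge\dots\ge K_{i,\ell}$. Split the free letters of layer $i$ into batches $(i,1),\dots,(i,\ell)$ of $u=8w$ letters each.

The reduction turns batch $(i,j)$ into a list $H_{i,j}$ of $u$ words lying in $K_{i,j-1}$. The list is *good* if every $Z\in\mathcal O_{i,j}$ is the image of $S_j$ under a subproduct of it. We denote such a subproduct, chosen by a fixed rule, by $p_{i,j}(Z)$. Evaluating the $u$ words at the vertices of $S_{j-1}$ shows how they permute the children of those vertices. This determines $\mathcal O_{i,j}$ and every $p_{i,j}(Z)$ without further reading.

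Good lists for layer $i$ give a procedure $\mathrm{Reach}_i(Y)$ for $Y\in S^{N_i}$. For $j=1,\dots,\ell$, it sets $p_j=p_{i,j}(Y_j)$ and replaces $Y$ by $Y^{p_j^{-1}}$. It then returns $p_\ell\cdots p_1$, which maps $S$ to the original $Y$. We let $\mathrm{Reach}_k$ return the empty word.

**Algorithm 1** $\mathrm{Shorten}_i(g)$, for a word $g$ in layers $\ge i$

1. If $i=k$, return the empty word.
2. Set $c=\mathrm{Collect}_i(g)$.
3. Set $g'=\mathrm{Reach}_{i+1}(S^{gc^{-1}})$.
4. Return $\mathrm{Shorten}_{i+1}(g')\,c$.

Algorithm 1 is the main idea. It may change the group element, but it preserves the image of $S$. Its output length is bounded independently of its input, and its recursion does not branch.

**Algorithm 2** Canonical image of $S$

1. For $i=k-1,\dots,0$, for $j=1,\dots,\ell$, and for each letter $b$ of batch $(i,j)$:
   - Set $h=b$.
   - For $j'=1,\dots,j-1$, replace $h$ by $h\cdot\mathrm{Shorten}_i\big(p_{i,j'}(S_{j'}^{\,h})\big)^{-1}$.
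   - Append $h$ to $H_{i,j}$.
2. Let $g$ be the empty word.
3. For $j=1,\dots,\ell$, choose $Z\in\mathcal O_{0,j}$ with $Z^g$ lexicographically least, and replace $g$ by $p_{0,j}(Z)\,g$.
4. Return $S^g$.

**Theorem 4.3** (Correctness of the reduction). *The free letters can be chosen so that, for every query $S$, all lists are good and Algorithm 2 returns the $Y\in S^\Gamma$ for which $(Y_1,\dots,Y_\ell)$ is lexicographically least. It reads $\tilde O(R^6)$ bits.*

## 5 Conclusion

A table of near-linear size can serve all task orders exactly, and each query of fixed order needs only polylogarithmically many of its bits. Reaching this regime requires a reduction that retrieves rows beyond those of the queried nodes. Two questions remain open. One is whether the running time can also be polylogarithmic at each fixed order. The other is whether, for graphs, the factor $R$ in the width can be removed while keeping the read cost.

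## A Results Used from the Literature

We use the following results. Facts 2–6 rely on the classification of finite simple groups.

**Fact 1** (Dixon & Mortimer, 1996, Theorem 5.2A). Let $|\Delta|=a\ge10$ and $1\le s\le a/4$. A subgroup of $\mathrm{Alt}(\Delta)$ of index less than $\binom as$ stabilizes a set $E$ with $|E|<s$ and contains $\mathrm{Alt}(\Delta\setminus E)$.

**Fact 2** (Unaffected Stabilizer Theorem; Babai, 2016, Theorem 1.3.1). Let $L$ be a permutation group of degree at most $n$, and let $\varphi:L\to\mathrm{Alt}(Y)$ be a surjective homomorphism with $|Y|>\max(8,2+\log n)$. Then the pointwise stabilizer of $\{v:\varphi(L_v)=\mathrm{Alt}(Y)\}$ maps onto $\mathrm{Alt}(Y)$.

**Fact 3** (Maróti, 2002). A primitive group $P$ of degree $m$ either has order $2^{O(\log^2m)}$ or satisfies $\mathrm{Alt}(a)^s\le P\le\mathrm{Sym}(a)\wr\mathrm{Sym}(s)$ with $a\ge5$ and $s\le\log m$.

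**Fact 4** (Glasby et al., 2018, Theorem 1.3). A primitive group of degree $m\ge2$ has composition length at most $\frac83\log m-\frac43$. We use only the bound $3\log m$.

**Fact 5** (Pyber & Shalev, 1997). The group $\mathrm{Sym}(m)$ has $2^{O(\log^2m)}$ conjugacy classes of primitive subgroups.

**Fact 6** (Kimmerle et al., 1990). There are at most two non-isomorphic simple groups of any given finite order.

## B Proofs

### B.1 Section 2 Proofs

*Proof of Proposition 2.3.* Split $d=qD$ directions into $q$ parts of size $D$, and let $t(j)$ be the part containing direction $j$. A *transversal* $J$ contains one direction from each part. Choose a bit $\gamma_J$ for each of the $D^q$ transversals. For an edge $e=\{x,x+\mathbf e_j\}$ of the cube $\mathbb F_2^d$, put
$$c_e=\sum_{J\ni j}\gamma_J\prod_{i\in J\setminus\{j\}}x_i\quad\text{if }t(j)=1,\qquad c_e=0\quad\text{otherwise}.$$

**The graph.** For each $x\in\mathbb F_2^d$, create a hub adjacent to *states* $(x,a)$, where $a\in\mathbb F_2^q$ has even weight. For each cube edge $e=\{x,y\}$ in direction $j$, with $x_j=0$, create two wire nodes $(e,0),(e,1)$ with feature $j$. Join $(x,a)$ to $(e,a_{t(j)})$ and $(y,a)$ to $(e,a_{t(j)}+c_e)$. Hubs and states carry two further features. This uses $2^d(1+2^{q-1}+d)\le4^d$ nodes, whose names do not depend on $\gamma$. Pad with isolated nodes having unique features.

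The *defect* of states $(x,a),(y,a')$ across $e$ is $a_{t(j)}+a'_{t(j)}+c_e$. It vanishes exactly when they share a wire neighbor, so automorphisms preserve defects. On hubs, an automorphism preserves cube edges and their directions, so it acts as a translation.

**Every translation occurs.** Translation by $h$ lifts to an automorphism $(x,a)\mapsto(x+h,a+\phi(x))$ whenever $\phi$ takes even-weight values and
$$\phi(x)_{t(j)}+\phi(x+\mathbf e_j)_{t(j)}=c_e+c_{e+h}$$
for all edges $e=\{x,x+\mathbf e_j\}$. By composition and linearity, it suffices to solve this when $h=\mathbf e_i$ and a single $\gamma_J$ is nonzero. If $i\notin J$ or $t(i)=1$, take $\phi=0$. Otherwise, let coordinates $1$ and $t(i)$ of $\phi(x)$ equal $\prod_{j\in J\setminus\{i\}}x_j$, and let the others vanish.

**Recovering $\gamma_J$.** Let $Q_J$ be the subcube of vectors supported in $J$. A *$J$-set* $S$ consists of one state over each vector of weight $q/2$ in $Q_J$, so $|S|=r$. Extend it by arbitrary states over the rest of $Q_J$. Let $I^-(S)$ and $I^+(S)$ be the sums of the defects of the edges below and above the middle layer.

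A state off the middle layer contributes $\sum_ta_t=0$, so neither sum depends on the extension. Within $Q_J$, the value $c_e$ vanishes except on one edge at the top vertex, where it equals $\gamma_J$. Therefore $I^-$ does not depend on $\gamma$, and $I^-+I^+=\gamma_J$.

The only translations that preserve the middle layer are by $0$ and by $\mathbf 1_J$. The first preserves the two halves of $Q_J$, and the second exchanges them. Hence $\gamma_J=1$ if and only if some automorphism maps a $J$-set to a $J$-set with a different value of $I^-$.

All $J$-sets, over all $J$, lie in a fixed set of at most $4^qD^{q/2}$ states. If a local reduction is exact, the rows of these states determine all $D^q$ bits of $\gamma$. Thus $b\ge D^{q/2}/4^q$. $\square$

*Proof of Proposition 2.4.* Take an edgeless graph with $r$ designated pairs of nodes. For $J\subseteq[r]$, let the two nodes of pair $i$ share a feature when $i\in J$, and make all other features distinct. Each $x\in\{0,1\}^r$ selects one node from each pair. Two selections are in the same orbit exactly when they agree outside $J$.

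Let $P_\nu$ be the set of $x$ that receive output $\nu$ for some $J$. With read cost $Q$, each $x$ has at most $2^Q$ possible outputs, so $\sum_\nu|P_\nu|\le2^{r+Q}$.

Let $\mathcal F(P)$ be the family of $J$ such that $P$ contains a subcube with free coordinates $J$. The reverse Sauer inequality (Bollobás & Radcliffe, 1995) says that $|\mathcal F(P)|\le|P|$. Indeed, splitting $P$ into $P_0,P_1$ along one coordinate gives
$$|\mathcal F(P)|\le|\mathcal F(P_0)\cup\mathcal F(P_1)|+|\mathcal F(P_0)\cap\mathcal F(P_1)|,$$
and induction applies.

By exactness, each $J$ lies in $\mathcal F(P_\nu)$ for at least $2^{r-|J|}$ values of $\nu$. Summing over $J$ gives $3^r\le2^{r+Q}$. $\square$

### B.2 Section 4 Shrinking Proofs

We will repeatedly use an argument of Erdős & Rényi (1965).

**Lemma B.1.** *Let a finite group $K$ act transitively on $\mathcal O$, let $y\in\mathcal O$, and let $h_1,\dots,h_u$ be independent and uniform in $K$. Except with probability at most $|\mathcal O|^2/(2^u-1)$, every $z\in\mathcal O$ is the image of $y$ under a subproduct.*

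*Proof.* Each nonempty subproduct is uniform. Two with different exponent vectors are independent, since one contains a factor absent from the other. The number mapping $y$ to $z$ therefore has mean $(2^u-1)/|\mathcal O|$ and variance at most its mean. Apply Chebyshev's inequality and sum over $z$. $\square$

*Proof of Theorem 4.1.* We describe one stage and then iterate it.

**Supports.** Suppose that $\Gamma$ has a large factor $\mathrm{Alt}(a)$. It then has a chief factor $\mathrm{Alt}(a)^s$, and conjugation gives a homomorphism $\psi:\Gamma\to\mathrm{Sym}(a)\wr\mathrm{Sym}(s)$. Thus $\Gamma$ acts on a set of *atoms* $\Delta=\Delta_1\sqcup\dots\sqcup\Delta_s$, where $|\Delta_c|=a$. The image contains $\prod_c\mathrm{Alt}(\Delta_c)$ and is transitive on the parts.

Let $L_c=\psi^{-1}(\mathrm{Alt}(\Delta_c))$. For $v\in\Omega$, the group $\psi((L_c)_v)$ has index at most $n<\binom a{\ell+1}$ in $\mathrm{Alt}(\Delta_c)$. By Fact 1, the complement $E_c(v)$ of its largest orbit in $\Delta_c$ has at most $\ell$ atoms, and the group contains $\mathrm{Alt}(\Delta_c\setminus E_c(v))$.

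Put $E(v)=\bigcup_cE_c(v)$. By construction $E(v^g)=E(v)^g$, so
$$n\ge|v^\Gamma|\ge\prod_c\binom a{|E_c(v)|}\ge2^{|E(v)|}.$$
Hence $|E(v)|\le\ell$, and $E(S)=\bigcup_{v\in S}E(v)$ has at most $w$ atoms. We also have the following lifting property.

$(*)$ *If $Y\subseteq\Delta_c$ and $|Y|\ge a/2$, then every element of $\mathrm{Alt}(Y)$ has a preimage that fixes all $v$ with $E(v)\cap Y=\emptyset$.*

Indeed, the stabilizer of each such $v$ in $\psi^{-1}(\mathrm{Alt}(Y))$ maps onto $\mathrm{Alt}(Y)$, so Fact 2 applies.

Call $v$ *active* if $E(v)\ne\emptyset$. The set $\Omega^+$ of active points is invariant. It is nonempty by $(*)$ with $Y=\Delta_1$, because $\Gamma$ is faithful. By transitivity on atoms, every atom lies in some $E(v)$, so $|\Delta|\le\ell|\Omega^+|$.

**Windows.** Choose $W\subseteq\Delta$ with exactly $w$ atoms in each part. Let $\Omega'=\{v:E(v)\subseteq W\}$, and let $\Gamma'$ be the group induced on $\Omega'$ by $\Gamma_W$. A uniform element of $\Gamma$ sends a given atom into $W$ with probability $w/a\le1/2$. Therefore *at most half of each active orbit lies in $\Omega'$.*

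Suppose that $S,S'\subseteq\Omega'$ and $S^g=S'$. Then $E(S')\subseteq W\cap W^g$. The set $Y_c=\Delta_c\setminus E(S')$ has at least $a-w$ atoms. Its subsets $W^g\cap Y_c$ and $W\cap Y_c$ have equal size, so an even permutation of $Y_c$ maps the first to the second. By $(*)$, this permutation has a preimage $g_c$ fixing $S'$ pointwise. The product $gg_1\cdots g_s$ stabilizes $W$ and maps $S$ to $S'$. Thus property (1) holds for $(\Omega',\Gamma')$.

**Moving a query into the window.** While there is an atom $\alpha\in E(S)\setminus W$, choose in the same part atoms $\beta\in W\setminus E(S)$ and $\gamma\notin W\cup E(S)$. They exist because $|E(S)|\le w$ and $a>2w$. Applying a preimage of the cycle $(\alpha\,\beta\,\gamma)$ replaces $\alpha$ by $\beta$ in $E(S)$. After at most $w$ moves, $S\subseteq\Omega'$.

To implement a move, fix distinct $\alpha_1,\alpha_2,\alpha_3\in\Delta_1$. By $(*)$, the cycle $(\alpha_1\,\alpha_2\,\alpha_3)$ has a preimage $\tau$ fixing all inactive points. By Lemma B.1, each of $\Gamma$, $\Gamma_{\alpha_1}$ and $\Gamma_{\alpha_1}\cap\Gamma_{\alpha_2}$ contains $O(\ell)$ elements whose subproducts carry $\alpha_1$, $\alpha_2$ and $\alpha_3$, respectively, over its whole orbit under that group. We store:

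- these elements, their inverses and $\tau$, as tables on $\Omega^+\cup\Delta$;
- one suitable subproduct for each atom in each of the three orbits;
- the set $E(v)$ for each active $v$.

This takes $O(\ell^3|\Omega^+|)$ bits. Three successive inverse subproducts give an element $g$ mapping $(\alpha,\beta,\gamma)$ to $(\alpha_1,\alpha_2,\alpha_3)$. Then $g\tau g^{-1}$ performs the move. It fixes inactive points, and applying it to an active point takes $O(\ell)$ lookups.

**Iteration.** Repeat the stage with $(\Omega',\Gamma')$ until no large factor remains. Each stage deletes at least half of its active points. So the process stops, the sizes $|\Omega^+|$ sum to at most $2n$, and the storage is $O(n\ell^3)$. Property (1) follows by induction.

A point is active in at most $\ell$ stages, since each of them at least halves its orbit. We store with the point a list of these stages, with pointers to its data. A query can then skip all stages in which none of its current points is active. The halving argument also applies to a query point as it moves. Hence at most $R\ell$ stages are visited, each costing $\tilde O(R^2)$ bits. $\square$

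### B.3 Section 4 Expansion Map Proofs

**Lemma B.2.** *If $\Gamma$ has no large factors, then $\log|T|=O(w\ell)$ for every composition factor $T$, and $\log|P_z|=O(w\ell^2)$ for every $z$.*

*Proof.* The kernel of the action at depth $j-1$, modulo the kernel at depth $j$, is a subdirect product of normal subgroups of groups $P_z$. So $T$ is a composition factor of some $P_z$. By Fact 3, either $\log|T|=O(\ell^2)$ or $T$ is alternating, necessarily of degree less than $20w$. This gives the first bound.

If $P_z$ falls under the second case of Fact 3, then $\mathrm{Alt}(a)$ is a simple section of $\Gamma$, and hence a section of a composition factor. Thus $\log a!=O(w\ell)$, and $s\le\ell$ gives the second bound. $\square$

**Lemma B.3.** *There is a series of normal subgroups $\Gamma=N_0\ge\dots\ge N_{6\ell}=1$ in which each quotient is abelian or a direct product of nonabelian simple groups.*

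*Proof.* Let $J(H)$ be the intersection of the maximal normal subgroups of $H$, with $J(1)=1$. It is characteristic, and $H/J(H)$ is a direct product of simple groups. For a homomorphism $\rho$ we have $\rho(J(H))\le J(\rho(H))$, which is proper in $\rho(H)$ unless $\rho(H)=1$.

Suppose that $H\trianglelefteq\Gamma$ fixes $z$. The images of $H,J(H),J^2(H),\dots$ in $P_z$ are normal and decrease strictly until they are trivial. By Fact 4, this takes at most $3\log m_z$ steps. Following any root-to-leaf path shows that $J^{3\ell}(\Gamma)$ fixes the leaf, so $J^{3\ell}(\Gamma)=1$. Finally, split each quotient at its center. $\square$

Consider a nonabelian layer $N_i/N_{i+1}=\prod_tT_t$, with coordinate maps $\pi_t:N_i\to T_t$. Let $M_t$ be minimal among the subnormal subgroups of $N_i$ whose image in this product is the factor $T_t$. Let $F_i(z)$ be the set of $t$ such that $M_t$ moves a child of $z$.

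**Lemma B.4.** *For every inner vertex $z$, we have $|F_i(z)|\le3\ell$.*

*Proof.* For $t\in F_i(z)$, let $y$ be the deepest vertex fixed by $M_t$ on the path from the root to $z$. Then $M_t$ acts nontrivially on the children of $y$. It suffices to show that a given $y$ arises for at most $3\log m_y$ indices $t_1,\dots,t_s$.

Let $\rho:\Gamma_y\to P_y$ be the action on the children, and for $0\le q\le s$ put
$$H_q=\{g\in N_i\cap\Gamma_y:\ \pi_t(g)=1\text{ for all }t\notin\{t_1,\dots,t_q\}\}.$$
These groups are normal in $N_i\cap\Gamma_y\trianglelefteq\Gamma_y$. By Fact 4, it is enough to prove that $\rho(H_{q-1})\ne\rho(H_q)$ for every $q\ge1$.

Suppose that equality holds. Write $t=t_q$, $M=M_t\le H_q$ and $B=H_q\cap\ker\rho$. Then $H_q=H_{q-1}B$, so $\pi_t(B)=T_t$. Since $M$ is subnormal and $B$ is normal in $H_q$, a sufficiently long commutator $[B,M,\dots,M]$ lies in $B\cap M$. Its image under $\pi_t$ is $T_t$, because $T_t$ is perfect.

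So $B\cap M$ is a normal subgroup of $M$ with image $T_t$. Minimality gives $M\le B\le\ker\rho$, a contradiction. $\square$

*Proof of Theorem 4.2.* Use the series of Lemma B.3. For each factor $T_t$ of a nonabelian layer, apply Lemma B.1 to the regular action. This gives $O(\log|T_t|)=O(w\ell)$ elements whose subproducts cover $T_t$. Lifts of these elements to $M_t$ are the auxiliary letters. Abelian layers have none.

**The forest.** In each orbit of inner vertices, choose a vertex $z$. Number its children so that $P_z$ becomes a fixed representative $P$ of its conjugacy class. Transport this numbering to each other vertex of the orbit by some element of $\Gamma$. Every element of $\Gamma$ then maps the children of one vertex of this orbit to those of another by a permutation in $P$.

By Fact 5, $P$ has a name of $O(\ell^2)$ bits, from which the reduction recovers it by exhaustive search. An element of $P$ is named by $\lceil\log|P|\rceil$ bits, which is both $O(m_z\ell)$ and $O(w\ell^2)$. We give the children of each vertex consecutive addresses. We store parents, first children, degrees, the names of the groups, the lists $F_i(z)$, and the correspondence between leaves and points.

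**Evaluation.** For a letter $g$, consider a cycle $z_0,\dots,z_{p-1}$ of $g$ on inner vertices. Let $\theta_a\in P$ describe how $g^a$ maps the children of $z_0$. Store the cycle, its length and $\theta_0,\dots,\theta_p$. Each $z_a$ receives a pointer to the cycle and its position $a$.

For an integer $e$, write $a+e=fp+a'$ with $0\le a'<p$. Then $g^e$ maps the children of $z_a$ to those of $z_{a'}$ by $\theta_a^{-1}\theta_p^{\,f}\theta_{a'}$. Each power therefore costs $\tilde O(R)$ bits, which proves (1).

An auxiliary letter in $M_t$ needs entries only at vertices $z$ with $t\in F_i(z)$. These vertices form an $M_t$-invariant set, and at every other inner vertex the letter fixes all children. By Lemma B.4, each vertex has entries for $O(k\cdot\ell\cdot w\ell)=O(w\ell^3)$ letters. An entry takes $O(m_z\ell)$ bits, and $\sum_zm_z\le n\ell$. The total is $O(nw\ell^5)=O(nR\ell^6)$.

**Collection in an abelian layer.** For each layer-$i$ letter $b$ occurring in $g$, let $e_b$ be its total exponent, and return $c=\prod_bb^{e_b}$. Its length is at most $8w\ell$, and $gc^{-1}\in N_{i+1}$.

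**Collection in a nonabelian layer.** For each $t$, store a name of $T_t$, using Fact 6. Also store $\pi_t(b)$ for the free letters $b$ of the layer and for the auxiliary letters chosen for $T_t$. Over all layers, $\sum_t\log|T_t|\le\log|\Gamma|\le n\ell$, so this takes $O(nw\ell^2)$ bits.

Let $C$ be the union of $F_i(z)$ over the parents $z$ of the leaves in $S$. Then $|C|\le3w$, and $M_t$ fixes $S$ pointwise for $t\notin C$. For each $t\in C$, the stored coordinates determine $\pi_t(g)$, since all other letters of layers $\ge i$ have trivial $t$-coordinate. Choose a subproduct $c_t$ of the auxiliary letters for $T_t$ with $\pi_t(c_t)=\pi_t(g)$, and return $c=\prod_{t\in C}c_t$.

This reads $\tilde O(R^3)$ bits, and $c$ has length $O(w^2\ell)$. Finally,
$$gc^{-1}\in\langle M_t:t\notin C\rangle\,N_{i+1},$$
which gives Equation (1). In both kinds of layer, free letters absent from $g$ play no role. $\square$

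### B.4 Section 4 Reduction Map Proofs

**Lemma B.5.** *If the lists of layer $i$ are good, then $\mathrm{Reach}_i(Y)$ maps $S$ to $Y$. If the lists of all layers $>i$ are good, then $\mathrm{Shorten}_i(g)$ is a word in layers $\ge i$, of length at most $k\lambda$, that maps $S$ to $S^g$.*

*Proof.* Before step $j$ of $\mathrm{Reach}_i$, the current set satisfies $Y\in S^{N_i}$ and $Y_{j-1}=S_{j-1}$. Any element of $N_i$ mapping $S$ to $Y$ therefore lies in $K_{i,j-1}$, so $Y_j\in\mathcal O_{i,j}$. The step is thus defined, and it makes $Y_j=S_j$. After the last step, $Y=S$.

For the second claim, use downward induction on $i$. Equation (1) makes the call to $\mathrm{Reach}_{i+1}$ valid. The output maps $S$ to $S^{g'c}=S^g$, and it consists of one collected word per layer. $\square$

*Proof of Theorem 4.3.* Choose the free letters independently, those of layer $i$ uniformly from $N_i$. Fix $S$ and a batch $(i,j)$. Condition on all batches processed earlier, and assume that their lists are good.

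**The next list is uniform.** For $j'<j$ and $Z\in\mathcal O_{i,j'}$, put
$$\sigma_{j'}(Z)=\mathrm{Shorten}_i(p_{i,j'}(Z)).$$
By Lemma B.5, this element of $N_i$ sends $S$ to the same set as $p_{i,j'}(Z)$ does. It therefore lies in $K_{i,j'-1}$ and maps $S_{j'}$ to $Z$. By the last sentence of Theorem 4.2 and induction over the batches, its word involves only auxiliary letters and earlier batches. It is thus fixed by the conditioning.

Consider the map $h\mapsto h\,\sigma_{j'}(S_{j'}^{\,h})^{-1}$ on $K_{i,j'-1}$. On each right coset of $K_{i,j'}$ it is multiplication by a fixed element, and it is a bijection from that coset onto $K_{i,j'}$. So it sends the uniform distribution to the uniform distribution.

The list $H_{i,j}$ arises by applying these maps successively to $u$ fresh letters. Its entries are therefore independent and uniform in $K_{i,j-1}$.

**All lists are good.** Since $|\mathcal O_{i,j}|\le|S^\Gamma|\le n^R\le2^w$, Lemma B.1 bounds the probability that $H_{i,j}$ is the first bad list by $2^{2w}/(2^{8w}-1)$. There are at most $2^w$ nonempty queries and $6\ell^2\le2^{4w}$ batches. The total failure probability is at most $2^{7w}/(2^{8w}-1)<1$. Fix letters for which no failure occurs.

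**The output is canonical.** We claim that, after round $j$ of step 3, the elements $x\in\Gamma$ minimizing $(S_1^x,\dots,S_j^x)$ form the coset $K_{0,j}\,g$. This holds for $j=0$.

As $x$ ranges over $K_{0,j-1}\,g$, the set $S_j^x$ ranges over $\{Z^g:Z\in\mathcal O_{0,j}\}$. It equals $Z^g$ exactly when $x\in K_{0,j}\,p_{0,j}(Z)\,g$. This proves the claim, and the case $j=\ell$ gives the stated output. The read cost is counted in Appendix D. $\square$

### B.5 Section 3 Proofs

*Proof of Theorem 3.2.* Move $S$ into $\Omega^*$ by Theorem 4.1, and apply Theorems 4.2 and 4.3 to $\Gamma^*$. The output lies in $S^\Gamma$. Queries in the same $\Gamma$-orbit are moved into the same $\Gamma^*$-orbit, so they receive the same output.

For the lower bound, put $s=R-1$ and take $\lfloor n/2\rfloor$ pairs of points. Let $x\in\mathbb F_2^s$ swap pair $i$ when $\langle x,v_i\rangle=1$, where $v_1,\dots,v_s$ is the standard basis and the other $v_i$ are arbitrary. The orbits of sets with one point from each of the pairs $1,\dots,s,i$ determine $v_i$. Hence at least $s(\lfloor n/2\rfloor-s)=\Omega(nR)$ bits are needed. $\square$

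*Proof of Theorem 3.1.* Let $G^\circ$ be the lexicographically least relabeling of $G$. Choose an isomorphism $\kappa:G\to G^\circ$, and put $\Gamma=\mathrm{Aut}(G^\circ)$. Store $\kappa(v)$ in row $v$, which gives (1).

Distribute evenly over the rows the strings of Theorem 3.2 for the parameters $\min(2^j,R)$, $0\le j\le\lceil\log R\rceil$. Each string is chosen by a fixed rule from $G^\circ$. Their total length is $O(nR\ell^6)$. For $r\le R$, answer the query $\kappa(S)$ with the smallest parameter that is at least $r$. This parameter is less than $2r$, which gives (3).

For larger orders, also store $7\ell$ elements of $\Gamma$ that generate a subgroup with the same orbits on $[n]^2$. They exist by Lemma B.1 and a union bound over the orbits, and they add $O(\ell^2)$ to the width. The edges and feature classes of $G^\circ$ are unions of these orbits, so $\Gamma$ is exactly the group of permutations preserving each orbit. The reduction recovers $\Gamma$ and returns the least member of $\kappa(S)^\Gamma$.

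In both cases, the output is a member of $\kappa(S)^\Gamma$ that depends only on this orbit and on $G^\circ$. This proves exactness. Relabeling $(G,S)$ leaves $G^\circ$ unchanged and alters $\kappa(S)$ by an element of $\Gamma$, so the output is structural. $\square$

## C Related Work

**Representations of Node Sets.** Srinivasan & Ribeiro (2020) relate positional embeddings to structural representations of sets. The labeling trick (Zhang et al., 2021) is exact given a node-most-expressive model, but it processes the graph again for each query. Bevilacqua et al. (2025) introduce the separation into expansion and reduction that we quantify. Shao et al. (2026) study how far practical models distinguish edge orbits. We know of no earlier exact representation with polylogarithmic width and polylogarithmic read cost on all graphs, even for links.

**Permutation Group Algorithms.** Stabilizer chains and sifting are due to Sims (1970). Canonical images are studied by Babai & Luks (1983) and Jefferson et al. (2019), with access to whole permutations. Babai et al. (1991) use words of length $O(\log|\Gamma|)$, which are short for small-base groups but not in general. Our words are short for every group because they need to be correct only on the query.

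**Sources of the Tools.** Structure forests and auxiliary actions of alternating factors appear in Babai et al. (1997). The windows of Section 4.1 resemble the shrinking of Cherlin & Lachlan (1986). The subgroups $M_t$ go back to Wielandt (1939), and evaluating powers from stored cycles follows Munro et al. (2012). Proposition 2.3 uses parity gadgets in the style of Cai et al. (1992). Recovering a coefficient from two halves of a cube is familiar from private information retrieval with preprocessing (Beimel et al., 2000; Henzinger & Ragavan, 2025).

## D Complexity Analysis

By Lemma B.5, each word in $H_{i,j}$ has length at most $1+\ell k\lambda=\tilde O(R^2)$. Subproducts, outputs of $\mathrm{Reach}$ and the final word $g$ therefore have length $\tilde O(R^3)$. By Theorem 4.2, evaluating any word used by the algorithm at up to $R$ vertices reads $\tilde O(R^5)$ bits.

One call to $\mathrm{Shorten}$, including its recursion, makes at most $k$ collections and $O(k\ell)$ such evaluations. Algorithm 2 makes at most $k\ell^2u=\tilde O(R)$ such calls and $\tilde O(R)$ further evaluations. The total is $\tilde O(R^6)$ bits. We have not optimized the exponents.

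If $\mathrm{Aut}(G)$ is a $2$-group, the running time at order $r\le R$ is $2^{O(r)}\log^{O(1)}n$. There is then no shrinking, all layers are abelian, and $m_z\le2$. Each $\mathcal O_{i,j}$ has at most $4^r$ members, so the subproducts can be found by dynamic programming. The exponents have polynomially many bits, because the algorithm performs polynomially many concatenations and collections.
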